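\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{A Short Completeness Proof for the\\ Epistemic Logic of Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The epistemic logic of categories is a non-distributive modal logic with finitely many agents, interpreted on formal contexts with compatible relations. We give a short, self-contained proof that the basic logic and its expansion with `common knowledge' are sound and complete, and have the finite model property. The proof rests on the fact that each box has a left adjoint, defined on formulas by a recursion in the style of Brzozowski's derivatives. Every set of formulas closed under these derivatives carries a model. Hence one construction and one truth lemma give both a canonical model and finite countermodels, without filters, ideals or filtration.
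\end{abstract}

\section{Introduction}

A category can be specified by its members or by the features they share, and agents may disagree on which objects have which features. Building on \cite{Two}, Conradie, Frittella, Palmigiano, Piazzai, Tzimoulis and Wijnberg \cite{Source} formalize this situation with a lattice-based modal logic $\mathbf{L}$, and with its expansion $\mathbf{L}_C$ by a common knowledge-type operator. Their main theorem \cite[Propositions 1--4]{Source} is that both logics are sound and complete for compositional enriched formal contexts, with a canonical model for $\mathbf{L}$ and finite countermodels for $\mathbf{L}_C$.

In the present paper, we prove this theorem by a shorter route. For each agent $i$ we define an operation $d_i$ on formulas such that
\[
\alpha\vdash\Box_i\beta\ \text{ is derivable}\qquad\text{iff}\qquad d_i\alpha\vdash\beta\ \text{ is derivable}.
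\]
Up to equivalence, iterating these operations on a given formula produces only finitely many formulas. Such finite sets supply both the invariants needed for the induction rule and the objects of the countermodels. We obtain a canonical model and finite countermodels for each of the two logics, using nothing beyond the elementary properties of Galois connections. The argument also bypasses a step of the original proof for $\mathbf{L}_C$ which does not hold as stated.

\paragraph{Structure of the paper.} Section \ref{sec:extant} reviews earlier proofs and the ideas we borrow. Section \ref{sec:logics} recalls the logics and states the theorem. Section \ref{sec:core} defines derivatives and the models built from them, and Section \ref{sec:ccl} discusses the limits of the method. All proofs are in the appendix (Section \ref{sec:app}).

\section{Completeness: extant approaches}
\label{sec:extant}

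\paragraph{Filters, ideals and filtration.} The proof in \cite{Source} first develops a calculus of products of compatible relations. It then builds a canonical model from the filters and ideals of the Lindenbaum--Tarski algebra. For $\mathbf{L}_C$, it takes a finite quotient of this model, following \cite{FHMV}, and argues for compatibility and for the truth lemma a second time. We know of no other proof for $\mathbf{L}_C$. The quotient is the delicate step: we show in Section \ref{ssec:filtration} that its relations need not be compatible.

\paragraph{Logics without fixed points.} Greco, Jipsen, Liang, Palmigiano and Tzimoulis \cite{GJLPT} obtain the finite model property for basic normal lattice-based logics, and so for $\mathbf{L}$, from display calculi in which adjoints are added as structural connectives. Hartonas \cite{Hartonas} proves completeness for non-distributive modal logics via canonicity, and our Lemma \ref{lem:box} is a standard argument with what he calls Galois dual relations. De Groot and Valliappan \cite{dGV} give filter-free completeness proofs for lattice logic and modal extensions of it, with respect to a different (cover) semantics.

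\paragraph{Adjoints on free algebras.} The closest antecedent of our method is due to Santocanale \cite{San}. He shows that the modal operators of free Boolean modal $\mu$-algebras have adjoints. He deduces that certain fixed points, including the Kleene star, are the limits of their finite approximants, and hence are preserved by the MacNeille completion. He also points out the analogy with Brzozowski's derivatives \cite{Brz}. The method is developed further in \cite{SanVen,SchVen}. We follow this strategy, but cannot use Santocanale's construction of the adjoints, which relies on distributivity and normal forms. Our contribution is to observe that for $\mathbf{L}$ and $\mathbf{L}_C$ the adjoints are lattice homomorphisms given by a plain recursion, and that they yield finite compositional models directly.

Three further ingredients are classical. Lemma \ref{lem:finite} adapts Brzozowski's proof that a regular expression has finitely many dissimilar derivatives. The use of a finite disjunction as an invariant in Lemma \ref{lem:omega} is familiar from dynamic and epistemic logic \cite{KP,FHMV}, and also occurs in \cite{Source}. Representing a formula by its lower bounds in a fixed set goes back to the MacNeille completion, and is a standard device for obtaining finite models \cite{GJ}.

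\section{Epistemic logic of categories}
\label{sec:logics}

The definitions in this section are those of \cite{Source}.

\paragraph{Basic logic.} Fix a set $\Prop$ of atomic propositions and a finite set $\Ag$ of agents. The formulas of $\mathcal{L}$ are built from $\Prop$ with $\bot,\top,\wedge,\vee$ and $\Box_i$ for $i\in\Ag$. We write (Lat) for the following axioms and rules:
\[
\alpha\vdash\alpha\qquad \bot\vdash\alpha\qquad \alpha\vdash\top\qquad
\alpha\vdash\alpha\vee\beta\qquad \beta\vdash\alpha\vee\beta\qquad
\alpha\wedge\beta\vdash\alpha\qquad \alpha\wedge\beta\vdash\beta
\]
\[
\frac{\alpha\vdash\chi\quad\chi\vdash\beta}{\alpha\vdash\beta}\qquad
\frac{\chi\vdash\alpha\quad\chi\vdash\beta}{\chi\vdash\alpha\wedge\beta}\qquad
\frac{\alpha\vdash\chi\quad\beta\vdash\chi}{\alpha\vee\beta\vdash\chi}.
\]
The normality of a unary operation $O$ is expressed by
\[
\top\vdash O\top\qquad O\alpha\wedge O\beta\vdash O(\alpha\wedge\beta)\qquad
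\frac{\alpha\vdash\beta}{O\alpha\vdash O\beta}.\tag{N}
\]
The logic $\mathbf{L}$ is generated by (Lat) together with (N) for each $\Box_i$.

\paragraph{Adding `common knowledge'.} The language $\mathcal{L}_C$ has one more unary connective $C$. The logic $\mathbf{L}_C$ is obtained by adding (N) for $C$, and
\[
\text{(Fix)}\quad C\alpha\vdash\bigwedge_{j\in\Ag}(\Box_j\alpha\wedge\Box_jC\alpha)
\qquad\quad
\text{(Ind)}\quad\frac{\chi\vdash\bigwedge_{j\in\Ag}\Box_j\alpha\quad\ \{\chi\vdash\Box_j\chi\mid j\in\Ag\}}{\chi\vdash C\alpha}.
\]
We use axiom schemes where \cite{Source} has a substitution rule. The derivable sequents are the same, since substituting throughout a derivation yields a derivation.

\paragraph{Interpretation in enriched formal contexts.} A {\em formal context} is a triple $(A,X,I)$, where $A$ is a set of objects, $X$ is a set of features, and $I\subseteq A\times X$. For $R\subseteq A\times X$, $B\subseteq A$ and $Y\subseteq X$, put
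\[
R^\up[B]:=\{x\mid aRx\text{ for all }a\in B\},\qquad R^\dn[Y]:=\{a\mid aRx\text{ for all }x\in Y\}.
\]
We write $B^\up$ for $I^\up[B]$ and $Y^\dn$ for $I^\dn[Y]$, and omit braces around singletons. The sets $B$ and $Y$ are {\em stable} if $B=B^{\up\dn}$ and $Y=Y^{\dn\up}$, respectively. All sets of the form $B^\up$ or $Y^\dn$ are stable, and
\begin{equation}\label{eq:closure}
B^{\up\dn}=\bigcap\{x^\dn\mid x\in X,\ B\subseteq x^\dn\}=\bigcap_{x\in B^\up}x^\dn .
\end{equation}
The stable subsets of $A$ form a complete lattice, in which meets are intersections and joins are $\up\dn$-closures of unions.

A relation $R$ is {\em $I$-compatible} if all the sets $R^\dn[x]$ and $R^\up[a]$ are stable. A {\em compositional model} $\mathbb{M}$ consists of a formal context, an $I$-compatible relation $R_i$ for each $i\in\Ag$, and a stable set $\val{p}\subseteq A$ for each $p\in\Prop$. It is {\em finite} if $A$ and $X$ are finite. Let $S$ be the set of nonempty finite sequences of agents. The relations $R_s$ for $s\in S$, and the relation $R_C$, are given by
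\[
R_{it}^\dn[x]:=R_i^\dn\big[(R_t^\dn[x^{\dn\up}])^\up\big]\quad(i\in\Ag,\ t\in S),\qquad R_C:=\bigcap_{s\in S}R_s.
\]
A formula $\alpha$ denotes the concept with extension $\val{\alpha}$ and description $\val{\alpha}^\up$, where
\begin{align*}
\val{\top}&=A, & \val{\alpha\wedge\beta}&=\val{\alpha}\cap\val{\beta}, & \val{\Box_i\alpha}&=R_i^\dn\big[\val{\alpha}^\up\big],\\
\val{\bot}&=X^\dn, & \val{\alpha\vee\beta}&=(\val{\alpha}\cup\val{\beta})^{\up\dn}, & \val{C\alpha}&=R_C^\dn\big[\val{\alpha}^\up\big].
\end{align*}
The sequent $\varphi\vdash\psi$ {\em holds} in $\mathbb{M}$ if $\val{\varphi}\subseteq\val{\psi}$.

\begin{theorem}\label{thm:main}
For each of the logics $\mathbf{L}$ and $\mathbf{L}_C$, with $\Ag$ finite:
\begin{enumerate}
\item every derivable sequent holds in every compositional model;
\item there is one compositional model in which all underivable sequents fail;
\item every underivable sequent fails in some finite compositional model.
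\end{enumerate}
\end{theorem}

\section{Core concepts and proposed construction}
\label{sec:core}

From now on we work with $\mathbf{L}_C$, and write $\alpha\le\beta$ when $\alpha\vdash\beta$ is derivable. The definitions and proofs for $\mathbf{L}$ are obtained by omitting the clauses concerning $C$.

\paragraph{Derivatives.} The formula $d_i\alpha$ collects what $\alpha$ says about the viewpoint of agent $i$.

\begin{definition}\label{def:der}
For $i\in\Ag$, the {\em derivative} $d_i\alpha$ is defined by
\begin{align*}
d_i\top&=\top, & d_i(\alpha\wedge\beta)&=d_i\alpha\wedge d_i\beta, & d_i\Box_i\alpha&=\alpha,\\
d_i\bot&=\bot, & d_i(\alpha\vee\beta)&=d_i\alpha\vee d_i\beta, & d_i\Box_j\alpha&=\top\quad(j\ne i),\\
d_ip&=\top, & d_iC\alpha&=\alpha\wedge C\alpha.
\end{align*}
\end{definition}

Like the connectives, each $d_i$ is monotone (Lemma \ref{lem:adj}). Except in the proof of that lemma, we may and do identify interderivable formulas. A set of formulas is {\em closed} if it is closed under every $d_i$.

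\paragraph{Models from closed sets.} We take formulas as objects, and let agent $i$ attribute to an object $a$ exactly the features that $d_ia$ really has.

\begin{definition}\label{def:model}
Let $A$ be closed. For any formula $\beta$, not necessarily in $A$, put $\widehat\beta:=\{a\in A\mid a\le\beta\}$. The model $\mathbb{M}_A$ has $A$ as its set of objects, and
\[
X:=\{\widehat\beta\mid\beta\text{ a formula}\},\qquad aIx\ \text{ iff }\ a\in x,\qquad aR_ix\ \text{ iff }\ d_ia\in x,\qquad \val{p}:=\widehat p.
\]
\end{definition}

Features are subsets of $A$, so $\mathbb{M}_A$ is finite whenever $A$ is. For instance, with one agent, the set $\{\Box p,\,p,\,\top,\,Cp,\,p\wedge Cp\}$ is closed. In its model, the object $\Box p$ lies in $\val{\Box p}$, because $d\Box p=p\in\widehat p$. It does not lie in $\val{\Box\Box p}$, because $dd\Box p=\top\notin\widehat p$. Hence this model refutes $\Box p\vdash Cp$.

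\section{Conclusions and further directions}
\label{sec:ccl}

Completeness reduces to three facts about formulas: $d_i$ is left adjoint to $\Box_i$, every formula lies in a finite closed set, and consequently $C\beta$ is the greatest lower bound of the iterated boxes of $\beta$. Given these facts, compatibility and each case of the truth lemma take a line or two.

\paragraph{Axiomatic extensions.} The monotonicity of $d_i$ is checked axiom by axiom, so our proof is specific to the two minimal logics, which are those of the theorem in \cite{Source}. It does not replace the filter--ideal construction as a representation of arbitrary lattices with normal operators. It would be interesting to know which extensions admit a suitable derivative.

\paragraph{Size of countermodels.} The bound implicit in Lemma \ref{lem:finite} gains an exponential with each nesting of $C$. We have not tried to optimize it.

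\appendix
\section{Soundness and completeness}
\label{sec:app}

Sections \ref{ssec:comp}--\ref{ssec:sound} prove item (1) of Theorem \ref{thm:main}, and Section \ref{ssec:complete} proves items (2) and (3). Section \ref{ssec:filtration} concerns the original argument and is not part of the proof.

\subsection{$I$-compatible relations}
\label{ssec:comp}

Fix a compositional model, and put $[i]B:=R_i^\dn[B^\up]$ for stable $B\subseteq A$.

\begin{lemma}\label{lem:box}
The operation $[i]$ maps stable sets to stable sets, and preserves their arbitrary intersections, including the empty intersection $A$.
\end{lemma}
\begin{proof}
The set $[i]B=\bigcap_{x\in B^\up}R_i^\dn[x]$ is an intersection of stable sets, and so is stable. Since $B$ and $R_i^\up[a]$ are stable,
\[
a\in[i]B\quad\text{iff}\quad B^\up\subseteq R_i^\up[a]\quad\text{iff}\quad (R_i^\up[a])^\dn\subseteq B.
\]
The last condition holds for an intersection iff it holds for each of the sets intersected.
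\end{proof}

\subsection{The interpretation of $C$}

For $s=i_1\cdots i_n\in S$, write $[s]:=[i_1]\cdots[i_n]$ and $\Box_s:=\Box_{i_1}\cdots\Box_{i_n}$.

\begin{lemma}\label{lem:C}
If $B\subseteq A$ is stable, then $R_C^\dn[B^\up]=\bigcap_{s\in S}[s]B$.
\end{lemma}
\begin{proof}
As $R_C=\bigcap_sR_s$, it suffices to show that $R_s^\dn[B^\up]=[s]B$ for all stable $B$, by induction on $s$. For $s=i$ this is the definition. For $s=it$, the induction hypothesis applied to the stable set $x^\dn$ gives $R_s^\dn[x]=[i][t](x^\dn)$. Hence, by Lemma \ref{lem:box} and \eqref{eq:closure},
\[
R_s^\dn[B^\up]=\bigcap_{x\in B^\up}[s](x^\dn)=[s]\Big(\bigcap_{x\in B^\up}x^\dn\Big)=[s]B.\qedhere
\]
\end{proof}

By induction on formulas, it follows that every $\val{\alpha}$ is stable, and that
\begin{equation}\label{eq:sem}
\val{\Box_i\alpha}=[i]\val{\alpha},\qquad \val{C\alpha}=\bigcap_{s\in S}[s]\val{\alpha}.
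\end{equation}

\subsection{Soundness}
\label{ssec:sound}

\begin{proposition}[Soundness]
Every derivable sequent holds in every compositional model.
\end{proposition}
\begin{proof}
(Lat) is sound because $\bot,\top,\wedge,\vee$ are interpreted by the bounded lattice operations on stable sets. By Lemma \ref{lem:box} and \eqref{eq:sem}, the operations interpreting $\Box_i$ and $C$ preserve intersections, which gives (N). (Fix) holds because $\val{\Box_j\alpha}=[j]\val{\alpha}$ and $\val{\Box_jC\alpha}=\bigcap_s[js]\val{\alpha}$ both contain $\val{C\alpha}$. For (Ind), suppose that $\val{\chi}\subseteq[j]\val{\alpha}$ and $\val{\chi}\subseteq[j]\val{\chi}$ for all $j$. If $\val{\chi}\subseteq[t]\val{\alpha}$, then $\val{\chi}\subseteq[j]\val{\chi}\subseteq[jt]\val{\alpha}$. By induction, $\val{\chi}\subseteq[s]\val{\alpha}$ for all $s\in S$, that is, $\val{\chi}\subseteq\val{C\alpha}$.
\end{proof}

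\subsection{Completeness}
\label{ssec:complete}

The first three lemmas are syntactic, and rest on Definition \ref{def:der}.

\begin{lemma}[Adjunction]\label{lem:adj}
For all formulas $\alpha,\beta$ and all $i\in\Ag$,
\begin{enumerate}
\item if $\alpha\le\beta$, then $d_i\alpha\le d_i\beta$;
\item $\alpha\le\Box_i\beta$ iff $d_i\alpha\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (1) is by induction on derivations.
\begin{itemize}
\item (Lat). Since $d_i$ commutes with $\bot,\top,\wedge,\vee$, it turns each instance of these axioms and rules into another instance.
\item (N) for $O\in\{\Box_j,C\}$. The operation $\alpha\mapsto d_iO\alpha$ is one of $\alpha\mapsto\alpha$, $\alpha\mapsto\top$ and $\alpha\mapsto\alpha\wedge C\alpha$. Each of these satisfies (N), which is exactly what is required. (For the rule, use its premise as it stands.)
\item (Fix). Both sides have derivative $\alpha\wedge C\alpha$, up to conjuncts $\top$.
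\item (Ind). The induction hypothesis gives $d_i\chi\le\alpha$ and $d_i\chi\le\chi$, and the conclusion of the rule gives $\chi\le C\alpha$. Hence $d_i\chi\le\alpha\wedge C\alpha=d_iC\alpha$.
\end{itemize}
As to item (2), if $\alpha\le\Box_i\beta$, then $d_i\alpha\le d_i\Box_i\beta=\beta$ by (1). Since $\Box_i$ is monotone, the converse follows from $\alpha\le\Box_id_i\alpha$, which we prove by induction on $\alpha$. This is trivial for $\bot$ and $\Box_i\gamma$. For $\top$, $p$ and $\Box_j\gamma$ with $j\neq i$, it follows from $\top\le\Box_i\top$. The remaining cases are:
\begin{center}
\begin{tabular}{rclcll}
$\gamma\wedge\delta$ & $\le$ & $\Box_id_i\gamma\wedge\Box_id_i\delta$ & $\le$ & $\Box_i(d_i\gamma\wedge d_i\delta)$ & induction hypothesis, (N)\\
$\gamma\vee\delta$ & $\le$ & $\Box_id_i\gamma\vee\Box_id_i\delta$ & $\le$ & $\Box_i(d_i\gamma\vee d_i\delta)$ & induction hypothesis, (N)\\
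$C\gamma$ & $\le$ & $\Box_i\gamma\wedge\Box_iC\gamma$ & $\le$ & $\Box_i(\gamma\wedge C\gamma)$ & (Fix), (N).
\end{tabular}
\end{center}
\end{proof}

From here on, interderivable formulas are identified.

\begin{lemma}\label{lem:finite}
Every finite set of formulas is contained in a finite closed set.
\end{lemma}
\begin{proof}
Unions of closed sets are closed, so it suffices to find a finite closed set $D_\alpha\ni\alpha$ for each formula $\alpha$. Define recursively:
\begin{center}
\begin{tabular}{rcll}
$D_\alpha$ & $:=$ & $\{\alpha,\top\}$ & for $\alpha\in\Prop\cup\{\bot,\top\}$\\
$D_{\alpha\circ\beta}$ & $:=$ & $\{\gamma\circ\delta\mid\gamma\in D_\alpha,\ \delta\in D_\beta\}$ & for $\circ\in\{\wedge,\vee\}$\\
$D_{\Box_j\alpha}$ & $:=$ & $D_\alpha\cup\{\Box_j\alpha,\top\}$ &\\
$D_{C\alpha}$ & $:=$ & $\{C\alpha\wedge\bigwedge\Gamma\mid\Gamma\subseteq D_\alpha\}$ & where $\bigwedge\varnothing=\top$.
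\end{tabular}
\end{center}
These sets are finite and contain the required formulas. In the first three cases, closure is immediate from Definition \ref{def:der} and the induction hypothesis. In the last case,
\[
d_i\Big(C\alpha\wedge\bigwedge\Gamma\Big)=C\alpha\wedge\bigwedge\Gamma',\qquad\text{where }\Gamma':=\{\alpha\}\cup\{d_i\gamma\mid\gamma\in\Gamma\}\subseteq D_\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:omega}
$\alpha\le C\beta$ iff $\alpha\le\Box_s\beta$ for all $s\in S$.
\end{lemma}
\begin{proof}
By (Fix) and induction on $s$ we have $C\beta\le\Box_s\beta$, which gives the left-to-right direction. Conversely, suppose that $\alpha\le\Box_s\beta$ for all $s\in S$. Take a finite closed set $D\ni\alpha$, and put
\[
G:=\{\delta\in D\mid\delta\le\Box_s\beta\text{ for all }s\in S\},\qquad\chi:=\bigvee G.
\]
Let $\delta\in G$ and $i\in\Ag$. For every $s\in S$ we have $\delta\le\Box_i\Box_s\beta$, so $d_i\delta\le\Box_s\beta$ by adjunction. Thus $d_i\delta\in G$, so $d_i\delta\le\chi$, and $\delta\le\Box_i\chi$ by adjunction again. Also $\delta\le\Box_i\beta$. Taking the join over $\delta\in G$ gives $\chi\le\Box_i\chi$ and $\chi\le\Box_i\beta$ for all $i$. Since $\alpha\in G$, (Ind) yields $\alpha\le\chi\le C\beta$.
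\end{proof}

Now let $A$ be any closed set, finite or not, and let $\mathbb{M}_A$ be as in Definition \ref{def:model}.

\begin{lemma}\label{lem:model}
$\mathbb{M}_A$ is a compositional model, and $[i]\widehat\beta=\widehat{\Box_i\beta}$ for every formula $\beta$.
\end{lemma}
\begin{proof}
If $x$ is the feature $\widehat\beta$, then $x^\dn=\widehat\beta$. So each $\widehat\beta$, and in particular each $\val{p}$, is a stable set of objects. For the same $x$, and any $a\in A$,
\[
R_i^\dn[x]=\{b\in A\mid d_ib\le\beta\}=\widehat{\Box_i\beta}\qquad\text{and}\qquad R_i^\up[a]=(d_ia)^\up .
\]
Both sets are stable, so $R_i$ is $I$-compatible. Finally, let $B:=\widehat\beta\subseteq A$. Then $a\in R_i^\dn[B^\up]$ iff $d_ia\in B^{\up\dn}=B$, and by adjunction this holds iff $a\le\Box_i\beta$.
\end{proof}

\begin{lemma}[Truth lemma]\label{lem:truth}
If $A$ contains all subformulas of $\sigma$, then $\val{\sigma}=\widehat\sigma$ in $\mathbb{M}_A$.
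\end{lemma}
\begin{proof}
By induction on $\sigma$. The cases of $p$, $\top$ and $\wedge$ are immediate, and $\val{\bot}=\bigcap_\gamma\widehat\gamma=\widehat\bot$, where $\gamma$ ranges over all formulas. For $\sigma=\alpha\vee\beta$, since $\alpha,\beta\in A$, we have $\widehat\alpha\cup\widehat\beta\subseteq\widehat\gamma$ iff $\alpha\le\gamma$ and $\beta\le\gamma$. The induction hypothesis therefore gives the remaining cases:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{rclcll}
$\val{\alpha\vee\beta}$ & $=$ & $\bigcap\{\widehat\gamma\mid\alpha\vee\beta\le\gamma\}$ & $=$ & $\widehat{\alpha\vee\beta}$ & \eqref{eq:closure}\\
$\val{\Box_i\beta}$ & $=$ & $[i]\widehat\beta$ & $=$ & $\widehat{\Box_i\beta}$ & \eqref{eq:sem}, Lemma \ref{lem:model}\\
$\val{C\beta}$ & $=$ & $\bigcap_{s\in S}[s]\widehat\beta\ =\ \bigcap_{s\in S}\widehat{\Box_s\beta}$ & $=$ & $\widehat{C\beta}$ & \eqref{eq:sem}, Lemmas \ref{lem:model} and \ref{lem:omega}.
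\end{tabular}
\end{center}
\end{proof}

\begin{proposition}[Completeness]
If $\varphi\vdash\psi$ is not derivable, then it fails in $\mathbb{M}_A$ for every closed set $A$ containing all subformulas of $\varphi$ and $\psi$.
\end{proposition}
\begin{proof}
The object $\varphi$ belongs to $\widehat\varphi=\val{\varphi}$ and not to $\widehat\psi=\val{\psi}$.
\end{proof}

Taking for $A$ the set of all formulas gives item (2) of Theorem \ref{thm:main}. Taking a finite $A$, as Lemma \ref{lem:finite} allows, gives item (3). This completes the proof of the theorem.

\subsection{Comparison with the filtration}
\label{ssec:filtration}

Lemma 15 of \cite{Source}, which is used there to prove Lemma 16, asserts that the relations of the finite quotient are compatible. This can fail. Take one agent and the sequent $\Box p\vee\Box q\vdash\bot$. The quotient is taken through the set $\Phi$ of conjunctions of formulas $\sigma$ and $\Box\sigma$, where
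\[
\sigma\in\{\top,\bot,p,q,\Box p,\Box q,\Box p\vee\Box q\}.
\]
Its objects are the sets $a_\theta:=\{\tau\in\Phi\mid\theta\le\tau\}$ for $\theta\in\Phi$. Its features are the traces on $\Phi$ of lattice ideals, and $a_\theta Ix$ iff $\theta\in x$. Moreover, $a_\theta Rx$ iff $\theta\le\Box\tau$ for some $\tau\in x$. (Requiring also $\Box\tau\in\Phi$, as one of the clauses in \cite{Source} does, makes no difference below.)

Let $x:=\{\tau\in\Phi\mid\tau\le p\vee q\}$. Then $a_{\Box p}$ and $a_{\Box q}$ lie in $R^\dn[x]$, and $a_{\Box p\vee\Box q}$ has every feature common to these two objects. If $R^\dn[x]$ were stable, we would get $\Box p\vee\Box q\le\Box\tau$ for some $\tau\in x$. By Lemma \ref{lem:adj}, this $\tau\in\Phi$ would be interderivable with $p\vee q$. However, $\mathbf{L}_C$ is sound for the two-element lattice with $\Box$ and $C$ constantly $1$. There each member of $\Phi$ defines one of the functions $0$, $1$, $p$, $q$, $p\wedge q$, none of which is $p\vee q$. Hence $R^\dn[x]$ is not stable. By Theorem \ref{thm:main}, the completeness and finite model results of \cite{Source} are nevertheless true.

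\end{document}
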